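# The Noise Threshold of Sparse Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for sparse tensor decomposition measure noise by its sparse spectral norm. We ask how large this norm may be, relative to the weights, if the $s$-sparse components of a third-order tensor are to be found in polynomial time. Under a worst-case complexity assumption, the answer is $1/s$ up to a polylogarithmic factor in $s$. With a convex initialization, the tensor truncated power method tolerates any constant multiple of $1/s$, for any number of well-conditioned incoherent components. Conversely, tolerating $s^{-1+\epsilon}$ for a single component would solve $k$-Clique in time $n^{O(k^{2/3})}$ for each fixed $k$. Tolerating $(\log s)^{C}/s$, for a suitable absolute constant $C$, would refute the randomized Satisfiability Hypothesis. The lower bounds come from a worst-case reduction that hides a clique in a graph whose other small subgraphs are all sparse. They extend to every order $p\ge2$, where the critical exponent is $(p-1)/2$.

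## 1 Introduction

Sparse tensor decomposition represents a high dimensional array as a sum of rank-one terms, each involving few coordinates. Sun, Lu, Liu and Cheng (2017) introduced the Tensor Truncated Power (TTP) method for this task. Their analysis makes no distributional assumption on the noise $\mathcal E$. It uses only the sparse spectral norm $\eta(\mathcal E,s)$, the largest correlation of $\mathcal E$ with a product of $s$-sparse unit vectors.

For weights of order one, a small constant value of $\eta(\mathcal E,s)$ suffices for local convergence of TTP, and for recovery by exhaustive search. The difficulty lies in finding a starting point. Sun et al. state a global guarantee at noise level of order $s^{-1/2}$, but their initialization can miss the supports altogether (Remark 3.5). This raises the question of how large $\eta(\mathcal E,s)$ can be for *any* efficient method.

In this paper, we show that the largest tolerable noise level satisfies

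$$
\underbrace{1/s}_{\text{Theorem 3.4}}\ \lesssim\ \text{noise threshold}\ \lesssim\ \underbrace{(\log s)^{O(1)}/s}_{\text{Theorem 3.6}} .
$$

The left side is attained by TTP with a new initialization. More generally, noise of order $t/s$ is handled in time $d^{O(t)}$ in dimension $d$.

The right side is our main result. It assumes only that a classical problem is hard in the worst case, whereas lower bounds for recovering a spike are usually derived from conjectures about random instances. The obstacle is that the input must really be a spike plus small noise. A reduction has to destroy every near-solution without knowing the solution. As a by-product, we obtain a worst-case analogue of the planted clique problem (Theorem 3.7).

### 1.1 Comparison with Related Work

Mao and Yang (2020) show that the best fiber of a third-order tensor approximates its sparse spectral norm within a factor $s$, extending a matrix algorithm of Chan et al. (2016). For one component, this already gives recovery at noise level of order $1/s$. For Gaussian noise and disjoint supports, Choo and d'Orsi (2021) trade time for signal strength by enumerating $t$-sparse vectors. Our initialization combines that enumeration with the Gaussian contraction of a tensor with bounded unfoldings, an idea of Ma et al. (2016) and Schramm and Steurer (2017).

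Gaussian noise has $\eta(\mathcal E,s)\asymp\sqrt{s\log d}$ when $s\le\sqrt d$, and the computational barrier there is expected at weight about $s^{3/2}$. The evidence is a low-degree bound (Choo and d'Orsi, 2021) and a reduction from hypergraphic planted clique (Luo and Zhang, 2022). These average-case results predict the exponent that we derive from worst-case assumptions. For matrices, Tang et al. (2026) obtain nearly optimal hardness of approximating the sparse spectral norm from planted clique.

Another line of work gives worst-case hardness of approximating cliques and dense subgraphs (Braverman et al., 2017; Manurangsi, 2017; Chalermsook et al., 2017; Laekhanukit, 2026). These theorems separate graphs with a large clique from graphs without one. They do not control the rest of a graph that has the clique, which is what we need. A single outside vertex adjacent to half of the clique already contributes relative noise of order $s^{-1/2}$ to the triangle tensor.

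Our reduction uses several classical devices: isolation (Valiant and Vazirani, 1986), arithmetization (Babai et al., 1991), the graph of accepting views (Feige et al., 1996), and random subsampling as in Chalermsook et al. (2017). Its new part is an encoding of the witness as a self-orthogonal subspace. A guessed Gram matrix rules out all competing subspaces, through the positivity of short integer vectors familiar from Behrend (1946).

### 1.2 Notation

Let $[d]=\{1,\dots,d\}$, and let $\mathbb S(s)$ be the set of unit vectors in $\mathbb R^d$ with at most $s$ nonzero entries, where $2\le s\le d$. We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_*$ for the nuclear norm. Put $\operatorname{dist}(\mathbf u,\mathbf v)=\min\|\mathbf u\pm\mathbf v\|$. For triples of vectors, distance means the largest of the three distances. The map $\Pi$ keeps the $s$ entries of largest magnitude and normalizes the result; $\Pi(\mathbf 0)\in\mathbb S(s)$ is arbitrary. A tensor is identified with its trilinear form, so $\mathcal T(\cdot,\mathbf v,\mathbf z)$ is a vector and $\mathcal T(\mathbf u,\cdot,\cdot)$ is a matrix.

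### 1.3 Paper Organization

Section 2 describes the model and the algorithm. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. The supplementary materials contain the construction of the hard instances and all proofs.

## 2 Sparse Tensor Decomposition under Arbitrary Noise

### 2.1 Preliminary

We observe

$$
\widehat{\mathcal T}=\mathcal T+\mathcal E,\qquad \mathcal T=\sum_{i\in[K]}w_i\,\mathbf a_i\circ\mathbf b_i\circ\mathbf c_i,\qquad \mathbf a_i,\mathbf b_i,\mathbf c_i\in\mathbb S(s). \tag{2.1}
$$

The noise may depend on $\mathcal T$. Its size and the incoherence of the components are measured by

$$
\eta(\mathcal E,s)=\max_{\mathbf u,\mathbf v,\mathbf z\in\mathbb S(s)}|\mathcal E(\mathbf u,\mathbf v,\mathbf z)|,\qquad
\zeta=\max_{i\ne j}\{|\langle\mathbf a_i,\mathbf a_j\rangle|,|\langle\mathbf b_i,\mathbf b_j\rangle|,|\langle\mathbf c_i,\mathbf c_j\rangle|\},
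$$

with $\zeta=0$ if $K=1$. One TTP iteration is the update

$$
(\mathbf u,\mathbf v,\mathbf z)\mapsto\big(\Pi\widehat{\mathcal T}(\cdot,\mathbf v,\mathbf z),\ \Pi\widehat{\mathcal T}(\mathbf u,\cdot,\mathbf z),\ \Pi\widehat{\mathcal T}(\mathbf u,\mathbf v,\cdot)\big). \tag{2.2}
$$

### 2.2 A Convex Initialization

Fix $t\in[s]$. For each set of $t$ coordinates, take a symmetric $1/2$-net of the unit sphere on those coordinates. Let $\mathcal N_t$ be the union of these nets; it can be built in time $d^{O(t)}$. Successive approximation gives $\mathbb S(t)\subseteq2\operatorname{conv}\mathcal N_t$. Splitting a vector into $\lceil s/t\rceil$ pieces then gives $\mathbb S(s)\subseteq3\sqrt{s/t}\operatorname{conv}\mathcal N_t$. Define

$$
\|\mathcal X\|_{(t)}=\max\{\mathcal X(\mathbf u,\mathbf v,\mathbf z):\mathbf u,\mathbf v\in\mathcal N_t,\ \mathbf z\in\mathbb S(s)\},
$$

$$
\mathcal Y=\{\mathbf Y:\|\mathbf Y\|_*\le1\}\ \cap\ 3\sqrt{s/t}\operatorname{conv}\{\mathbf v\mathbf z^\top:\mathbf v\in\mathcal N_t,\ \mathbf z\in\mathbb S(s)\}.
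$$

Then $\|\mathcal X\|_{(t)}\le\eta(\mathcal X,s)$, every $\mathbf b_j\mathbf c_j^\top$ belongs to $\mathcal Y$, and

$$
|\langle\mathcal X(\mathbf a,\cdot,\cdot),\mathbf Y\rangle|\le(9s/t)\|\mathcal X\|_{(t)}\qquad\text{for }\mathbf a\in\mathbb S(s),\ \mathbf Y\in\mathcal Y. \tag{2.3}
$$

Maximization over $\mathbf z$ is done by truncation. Hence the ellipsoid method solves the convex problems below in time $d^{O(t)}$.

### 2.3 Algorithm

The constants $c,\delta>0$ depend only on the bound $\kappa$ in Assumption 3.1.

---

**Algorithm 1** TTP with Convex Initialization

**Input:** $\widehat{\mathcal T},s,K,\kappa,t$, number of initializations $L$, number of iterations $T$.

**Step 1.** Find $\mathcal X$ with $\|\mathcal X-\widehat{\mathcal T}\|_{(t)}\le2ct/s$ whose three $d\times d^2$ unfoldings have spectral norm at most $2\kappa^3$.

**Step 2.** Repeat $L$ times:

- Draw $\mathbf g\sim N(\mathbf 0,\mathbf I_d)$, and maximize $\langle\mathcal X(\mathbf g,\cdot,\cdot),\mathbf Y\rangle$ over $\mathcal Y$ to additive accuracy $1$.
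- Apply $\Pi$ to the leading left and right singular vectors of the solution, obtaining $\mathbf v,\mathbf z$.
- Add $(\Pi\widehat{\mathcal T}(\cdot,\mathbf v,\mathbf z),\mathbf v,\mathbf z)$ to a list.

**Step 3.** Repeat $K$ times:

- Select the listed triple with the largest $|\widehat{\mathcal T}(\mathbf u,\mathbf v,\mathbf z)|$, and apply (2.2) $T$ times.
- Output the result $(\widehat{\mathbf a},\widehat{\mathbf b},\widehat{\mathbf c})$ and $\widehat w=|\widehat{\mathcal T}(\widehat{\mathbf a},\widehat{\mathbf b},\widehat{\mathbf c})|$.
- Delete all listed triples with $|\langle\mathbf u,\widehat{\mathbf a}\rangle|>\delta$.

---

## 3 Theoretical Analysis

The upper bound uses a condition on the true tensor, and the lower bound uses a complexity assumption.

**Assumption 3.1 (Conditioning).** For a known constant $\kappa$, we have $1\le w_i\le\kappa$ for all $i$. The matrices $\mathbf A,\mathbf B,\mathbf C$ with columns $\mathbf a_i,\mathbf b_i,\mathbf c_i$ have spectral norm at most $\kappa$.

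**Assumption 3.2 (Hardness).** Each of the following refers to bounded-error randomized algorithms.

(a) *Clique Hypothesis.* There is no $F(k)\,n^{o(k)}$-time algorithm, with $F$ computable, that decides whether an $n$-vertex graph has a $k$-clique.

(b) *Satisfiability Hypothesis.* For no $\alpha>0$ can satisfiability of 3-CNF formulas with $m$ clauses be decided in time $O(2^{m^{1-\alpha}})$.

**Remark 3.3.** After rescaling, Assumption 3.1 follows from the conditions of the global theorem of Sun et al. It places no separate restriction on $K$, and the supports may overlap. Hypothesis (b) goes back to Stearns and Hunt (1990). We do not use the Exponential Time Hypothesis. Its recently announced refutations leave both (a) and (b) standing; see Laekhanukit (2026) and MIT Hardness Group et al. (2026).

### 3.1 Global Statistical Rate

Put $\epsilon_R=\eta(\mathcal E,s)+\min\{\sqrt K\zeta^2,\zeta\}$. Up to a constant, this is at most the local rate of Sun et al.

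**Theorem 3.4. (Global statistical rate)** For every $\kappa$ there are $c,\delta,C>0$ with the following property. Suppose that model (2.1) satisfies Assumption 3.1 and that, for some $t\in[s]$,

$$
\zeta\le c,\qquad \eta(\mathcal E,s)\le c\,t/s .
$$

Then Algorithm 1 with $L=\lceil d^C\rceil$ and $T\ge C$ uses $T\,d^{O(t)}$ operations. With probability at least $1-1/d$, its outputs can be ordered so that, for every $j\in[K]$,

$$
\max\{\operatorname{dist}(\widehat{\mathbf a}_j,\mathbf a_j),\operatorname{dist}(\widehat{\mathbf b}_j,\mathbf b_j),\operatorname{dist}(\widehat{\mathbf c}_j,\mathbf c_j),|\widehat w_j-w_j|\}\le C(\epsilon_R+2^{-T}).
$$

**Remark 3.5.** Theorem 3.9 of Sun et al. asserts recovery at noise level of order $\sqrt{\log K/s}$, using a number $L$ of initializations that does not depend on $d$. This fails when $d\gg s^2$.

Take two symmetric components whose supports are disjoint, with union $S$. Let $\mathcal E$ be an arbitrarily small positive multiple of $\mathbf e\circ\mathbf e\circ\mathbf e$, where $\mathbf e$ has support $[d]\setminus S$. Their initialization contracts $\widehat{\mathcal T}$ with a truncated Gaussian vector, whose support is a uniformly random $s$-set. With probability at least $1-2Ls^2/d$, all these sets miss $S$. Each contracted matrix is then almost surely a nonzero multiple of $\mathbf e\mathbf e^\top$, and every iterate vanishes on $S$.

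### 3.2 Computational Lower Bound

For the lower bound we demand very little of an algorithm. Say that it *tolerates* $f(s)$ if the following holds for all sufficiently large $s$ and all $d\ge s$. Given $s$ and

$$
\widehat{\mathcal T}=w\,\mathbf a\circ\mathbf a\circ\mathbf a+\mathcal E,\qquad \mathbf a\in\mathbb S(s),\quad 1\le w\le8,\quad \eta(\mathcal E,s)\le f(s),
$$

it returns, with probability at least $2/3$, a unit vector $\widehat{\mathbf a}$ with $|\langle\widehat{\mathbf a},\mathbf a\rangle|\ge s^{-1/4}$. By Theorem 3.4, for every constant $A$ some polynomial-time algorithm tolerates $A/s$.

**Theorem 3.6. (Computational lower bound)**

(a) If a randomized polynomial-time algorithm tolerates $s^{-1+\epsilon}$ for some $\epsilon>0$, then $k$-Clique has a randomized algorithm running in time $F(k)\,n^{O(k^{2/3})}$. This contradicts Assumption 3.2(a).

(b) Under Assumption 3.2(b), no randomized polynomial-time algorithm tolerates $(\log_2s)^{3000}/s$.

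We have not optimized the exponent $3000$. Further components can be placed on new coordinates, so the theorem applies to every fixed $K$. Under either hypothesis, therefore, no polynomial-time initialization achieves the noise level in Remark 3.5.

Theorem 3.6 rests on the following statement about graphs.

**Theorem 3.7. (Isolated cliques)** Let $\nu$ be a sufficiently large integer. Let $k$ be a cube and $s$ a power of $4$ with

$$
8\le k\le\nu^{0.01},\qquad \nu^{11}\le s\le2^{\nu^{0.01}},
$$

and put $\Lambda=k^{2/3}\nu\log s/\log\nu$. There is a randomized algorithm that takes a $k$-partite graph $G$ with at most $2^\nu$ vertices and outputs a list of graphs in time $2^{O(\Lambda)}$. If $G$ has exactly one $k$-clique, then with probability at least $0.9$ some listed graph $H$ has a clique $Q$ such that:

1. $s/4\le|Q|\le s$;
2. every vertex set $S\not\subseteq Q$ with $|S|\le s^2$ contains a vertex outside $Q$ with fewer than $\nu^5$ neighbors in $S$;
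3. the $k$-clique of $G$ can be computed in time $2^{O(\Lambda)}$ from any $\nu^5$ vertices of $Q$.

The same graphs serve for every order $p$. There we define tolerance using $w\,\mathbf a^{\circ p}$ with $1\le w\le2^p$.

**Corollary 3.8.** Fix $p\ge2$. A polynomial-time algorithm tolerates $c\,s^{-(p-1)/2}$ for an absolute constant $c>0$. Under either part of Assumption 3.2, none tolerates $s^{-(p-1)/2+\epsilon}$ for any $\epsilon>0$.

## 4 Discussion

Recovery from arbitrary noise is statistically possible at constant sparse spectral norm, as Theorem 3.4 shows with $t=s$. Under Assumption 3.2, efficient recovery requires noise smaller by a factor of essentially $s$.

Our threshold concerns guarantees that hold uniformly in $d$. The hard instances have $s=d^{o(1)}$, and we prove no lower bound when $s$ is a fixed power of $d$. It also remains open whether the polylogarithmic factor can be removed, and whether a randomized form of $\mathrm{FPT}\ne\mathrm W[1]$ suffices in Theorem 3.6(a). Finally, the exponent in the running time of Algorithm 1 is large, so a practical initialization with the same tolerance would be useful.

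# Supplementary Materials

Section S.1 constructs the graphs of Theorem 3.7. Section S.2 proves the main results, using lemmas proved in Section S.3. Section S.4 records two standard tools.

## S.1 Construction of the Hard Instances

Write $k=u^3$. Inequalities between the parameters are asserted for sufficiently large $\nu$. Choose primes $P\in[s^3,2s^3]$ and $q\in[P^{14},2P^{14}]$, so that $q\le s^{43}$. Set

$$
h=\lceil\nu^{0.01}\rceil,\qquad R=\lceil\nu^{1/3}\rceil,\qquad r=2\log_2s,\qquad \ell=45Ru^2 .
$$

Let $\mu$ be the least multiple of $R^2u^4$ with $h^\mu\ge2^\nu$. Since $R^2u^4\le\nu^{0.7}$, we have $\mu=\Theta(\nu/\log\nu)$.

### S.1.1 Testing Step

We first encode the clique by matrices that can be tested through a few matrix-vector products.

Identify the vertices of $G$ with distinct points of the grid $\{0,\dots,h-1\}^\mu\subset\mathbb F_P^\mu$. Identify the ordered pairs $e=(i,i')$ of distinct parts with distinct elements of $\mathbb F_P$. Let $\chi_e$ be the Lagrange polynomials for these elements, and put $V(\lambda)=\prod_e(\lambda-e)$.

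Let $F_{(i,i')}$ be the polynomial in $2\mu$ variables, of individual degree below $h$, with the following values on pairs of grid points. It is $0$ on edges from part $i$ to part $i'$, and $1$ on all other pairs. For unknowns $\xi_1,\dots,\xi_k\in\mathbb F_P^\mu$, define

$$
\phi(\lambda)=\sum_{e=(i,i')}\chi_e(\lambda)\xi_i,\qquad \phi'(\lambda)=\sum_{e=(i,i')}\chi_e(\lambda)\xi_{i'},
$$

$$
\Phi_1(\lambda)=\sum_e\chi_e(\lambda)F_e(\phi(\lambda),\phi'(\lambda)),\qquad
\Phi_2(\lambda,\gamma)=\sum_{l=1}^{\mu}\gamma^{l-1}\prod_{a=0}^{h-1}(\phi(\lambda)_l-a).
$$

An *assignment* is a list of matrices $X_j\in\mathbb F_P^{m_j\times g_j}$, $j\in[J]$, called blocks. There are two kinds.

*Proof blocks* ($j=1,2$). Put $B=k^2h$, $g'=\lceil\nu^{0.45}/B\rceil$, $m_j=\lceil\nu^{0.6}\rceil$ and $g_j=Bg'$. Such a matrix $X$ represents the polynomial

$$
\Psi_X(\lambda,\gamma)=\sum_{0\le i<m_j}\ \sum_{0\le i'<g'}\ \sum_{0\le l<B}X_{i,(i',l)}\,\gamma^{ig'+i'}\lambda^l .
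$$

Its value at a point is determined by the single product $Xp$, where $p=(\gamma^{i'}\lambda^l)_{i',l}$.

*Data blocks* ($j\ge3$). Divide the $\mu$ coordinates into groups of size $R^2u^4$. For each group, arrange the coordinates of each $\xi_i$ as an $Ru^4\times R$ matrix, and place these $k$ matrices side by side. This gives $\mu/(R^2u^4)$ blocks with $m_j=Ru^4$ and $g_j=Ru^3$. The coordinates of $\phi(\lambda)$ and $\phi'(\lambda)$ in one group are given by $2R$ products $X_jp$.

For $(\lambda,\gamma)\in\mathbb F_P^2$, the *test* $(\lambda,\gamma)$ checks that

$$
\Phi_1(\lambda)=V(\lambda)\Psi_{X_1}(\lambda,\lambda^B),\qquad \Phi_2(\lambda,\gamma)=V(\lambda)\Psi_{X_2}(\lambda,\gamma). \tag{S.1}
$$

It reads one product from each proof block and $2R$ products from each data block. We call the vectors $p$ its *queries*. They depend only on $(\lambda,\gamma)$, and we lift their entries to $\{0,\dots,P-1\}$.

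**Lemma S.1.1.** Suppose that $G$ has exactly one $k$-clique. Then some assignment $X^*$, whose data blocks encode that clique, passes every test. Any other assignment passes at most an $s^{-2}$ fraction of the tests.

Let $N_j=m_j+g_j$, $N=\sum_jN_j$ and $N_*=\max_jN_j$. Let $r_j$ be $r$ plus the number of queries to block $j$. Data blocks have $N_j\le2Ru^4$ and $r_j\le3R$. Proof blocks have $N_j\le2\nu^{0.6}$ and $r_j\le3\nu^{0.01}$. Also $\nu^{1/3}\le\ell\le\nu^{0.35}$. It follows that

$$
\ell\ge15r_j,\qquad \ell^2\ge30N_jr_j,\qquad \ell\le N_*\le2\nu^{0.6},\qquad N\le\nu, \tag{S.2}
$$

$$
\ell N+\sum_jg_j^2\le91u^2\mu+O(\nu^{0.95})=O(\Lambda/\log q). \tag{S.3}
$$

### S.1.2 Subspace Step

Lift $X^*$ to integer matrices with entries in $(-P/2,P/2)$, and let $\Gamma_j=X_j^{*\top}X_j^*$. The algorithm does not know these Gram matrices. It tries every list of integer matrices of the right sizes with entries in $[-P^3,P^3]$, and builds one graph for each. By (S.3), there are $2^{O(\Lambda)}$ lists. We analyze only the correct one.

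Block $j$ receives the space $\mathbb F_q^{2N_j}$. Its vectors are written $z=(a,x,b,y)$, with $a,y$ of length $g_j$ and $x,b$ of length $m_j$. Define the bilinear forms

$$
\beta(z,z')=\langle y,a'\rangle-\langle b,x'\rangle,\qquad \beta'(z,z')=\langle x,x'\rangle-a^\top\Gamma_ja'.
$$

For an integer matrix $X$, let $W(X)=\{(a,Xa,b,X^\top b)\}\subset\mathbb F_q^{2N_j}$. This subspace has dimension $N_j$, and both forms vanish identically on $W(X_j^*)$.

Call an integer vector *small* if its entries have absolute value at most $P^4$, and identify it with its reduction modulo $q$. On small vectors and their differences, both forms have absolute value at most $8P^{13}<q$. Thus

$$
\text{on such vectors, a form vanishes modulo }q\text{ only if it vanishes over }\mathbb Z. \tag{S.4}
$$

We use two kinds of small vectors. A *reply* to a query $p$ is a small vector $(p,x,0,0)$. A *probe* is a small vector whose *label* $(b,a-2y)$ lies in $\{0,1\}^{N_j}$. Replies supply the input to a test. Probes will force a subspace to come from an integer matrix.

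A *view* consists of a test and, for each block:

- one reply to each query of the test;
- a sequence of $r$ probes;
- vectors $z_1,\dots,z_\ell,z'_1,\dots,z'_\ell\in\mathbb F_q^{2N_j}$ with $\beta(z_i,z'_{i'})=\beta'(z_i,z'_{i'})=0$ for all $i,i'\in[\ell]$.

We require that the test accept when each product $X_jp$ is replaced by the part $x$ of the corresponding reply, reduced modulo $P$.

Call a subspace of $\bigoplus_j\mathbb F_q^{2N_j}$ *graded* if it is a direct sum of subspaces of the blocks. Let $U(v)$ be the graded subspace spanned by all vectors of the view $v$. The form

$$
\sum_j\big(\beta(z^{(j)},z'^{(j)})+\beta(z'^{(j)},z^{(j)})\big)
$$

on the whole space is symmetric and nondegenerate, and $\perp$ will refer to it. The orthogonal complement of a graded subspace is graded. The subspace $W^*=\bigoplus_jW(X_j^*)$ has dimension $N$ and satisfies $W^{*\perp}=W^*$. A view is *true* if $U(v)\subseteq W^*$, and *false* otherwise.

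### S.1.3 Sampling Step

Put $M=P^2\,2^{rN}q^{2\ell N}$. Since $2r_j\le\ell$, the total number of views is at most

$$
P^2q^{5\ell N}\le Mq^{3\ell N}. \tag{S.5}
$$

Keep each view independently with probability $s/(2M)$. The kept views are the vertices of $H$, and distinct views $v,v'$ are adjacent when $U(v)\perp U(v')$. The kept true views form a clique $Q$.

Each $F_e$ can be evaluated by summing over $h^{2\mu}\le q^{2\mu}$ grid points. By (S.3) and (S.5), the whole construction takes time $2^{O(\Lambda)}$.

## S.2 Proof of Main Results

### S.2.1 Proof of Theorem 3.4

Constants in this proof may depend on $\kappa$. The first lemma is a version of the local analysis of Sun et al., and the second controls the initialization. Both assume the conditions of the theorem.

**Lemma S.2.1.** (Contraction) Let $c$ be small enough. Suppose that $\mathbf v,\mathbf z\in\mathbb S(s)$ are within distance $\epsilon\le\epsilon_0:=1/(32\kappa^3)$ of $\mathbf b_j,\mathbf c_j$. Then

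$$
\operatorname{dist}(\Pi\widehat{\mathcal T}(\cdot,\mathbf v,\mathbf z),\mathbf a_j)\le\epsilon/2+O(\epsilon_R),
$$

and likewise in the other modes. If also $\mathbf u\in\mathbb S(s)$ is within $\epsilon$ of $\mathbf a_j$, then $|\widehat{\mathcal T}(\mathbf u,\mathbf v,\mathbf z)|=w_j+O(\epsilon+\epsilon_R)$.

**Lemma S.2.2.** (Initialization) Fix $\epsilon_1>0$. If $c$ is small enough and $C$ is large enough, then with probability at least $1-1/d$ the list contains a triple within $\epsilon_1$ of each component.

We also need two elementary bounds. Since $\|\sum_i\alpha_i\mathbf a_i\mathbf c_i^\top\|_F\le\|\mathbf A\|\|\boldsymbol\alpha\|$, and similarly in the other modes, every unfolding of $\mathcal T$ has norm at most $\kappa^3$. Factoring through $\mathbf B$ and $\mathbf C$ gives

$$
\|\mathcal T(\mathbf a_j,\cdot,\cdot)-w_j\mathbf b_j\mathbf c_j^\top\|\le\kappa^3\zeta. \tag{S.6}
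$$

Choose $\delta$ small, then $\epsilon_1$ small relative to $\delta$, and then $c$. Assume the event of Lemma S.2.2. Suppose inductively that Step 3 has recovered the components in $I\subsetneq[K]$, each within $\delta/4$.

Every remaining triple has $|\langle\mathbf u,\mathbf a_i\rangle|\le2\delta$ for $i\in I$. The triples supplied by Lemma S.2.2 for components outside $I$ remain, because $\zeta+\epsilon_1+\delta/4\le\delta$. With $w=\max_{j\notin I}w_j$, Lemma S.2.1 shows that the selected triple satisfies $|\mathcal T(\mathbf u,\mathbf v,\mathbf z)|\ge w-\delta$.

Let $I'=\{i:|\langle\mathbf a_i,\mathbf u\rangle|>2\delta\}$. This set is disjoint from $I$ and has size at most $\kappa^2/(4\delta^2)$. The Gram matrices of $(\mathbf b_i)_{i\in I'}$ and $(\mathbf c_i)_{i\in I'}$ therefore have norm at most $1+|I'|\zeta\le1+\delta$. Applying Cauchy–Schwarz separately outside and inside $I'$ yields

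$$
w-\delta\le2\kappa^3\delta+w(1+\delta)\max_{i\in I'}|\langle\mathbf a_i,\mathbf u\rangle| .
$$

Hence $\operatorname{dist}(\mathbf u,\mathbf a_j)=O(\sqrt\delta)$ for some $j\notin I$. By (S.6) and $w_j\le w$, we get $|\langle\mathbf b_j,\mathbf v\rangle\langle\mathbf c_j,\mathbf z\rangle|\ge1-O(\sqrt\delta)$. The triple is thus within $O(\delta^{1/4})\le\epsilon_0$ of component $j$.

By Lemma S.2.1, $T$ iterations reduce the distance to $2^{-T}+O(\epsilon_R)\le\delta/4$, and the weight has error $O(2^{-T}+\epsilon_R)$. This completes the induction. The running time follows from Section 2.2 and $K\le\kappa^2d$. ■

### S.2.2 Proof of Theorem 3.7

The key estimate says that, after adjusting for dimension, $W^*$ contains far more views than any other graded subspace.

**Lemma S.2.3.** (Subspace gap) There are exactly $M$ true views. For every graded subspace $Z\ne W^*$,

$$
\#\{v:U(v)\subseteq Z\}\le s^{-2}Mq^{2\ell(\dim Z-N)} .
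$$

Thus $|Q|$ is binomial with mean $s/2$, and property 1 holds with probability $1-o(1)$ as $\nu\to\infty$. We prove the other two properties in three steps.

**Step 1: few kept views are near a wrong subspace.** Put $\theta=\ell/(4N_*)\le1/4$. Let $Z\ne W^*$ be graded, with $\Delta=N-\dim Z\ge0$, and put $i=\lfloor\theta\Delta\rfloor$. Call $v$ *near* $Z$ if $\dim(Z+U(v))\le\dim Z+i$.

In that case $Z+U(v)$ is obtained from $Z$ by adjoining $i$ vectors, possibly zero, each from a single block. There are at most $(Jq^{2N_*})^i\le q^{3N_*i}$ such extensions. None equals $W^*$, since each is either $Z$ or has dimension below $N$. By Lemma S.2.3, the number of views near $Z$ is at most

$$
s^{-2}Mq^{3N_*i-2\ell(\Delta-i)}\le s^{-2}M,
$$

where we used $3N_*i\le3\ell\Delta/4$ and $\Delta-i\ge3\Delta/4$.

The expected number kept is at most $1/s$, so the probability of keeping at least $\nu^3$ is at most $s^{-\nu^3}$. There are at most $q^{4N^2}\le s^{172\nu^2}$ subspaces. Therefore, with probability $1-o(1)$,

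$$
\text{fewer than }\nu^3\text{ kept views are near any graded }Z\ne W^*\text{ with }\dim Z\le N. \tag{S.7}
$$

We use this event in what follows. It implies that any $\nu^3$ members of $Q$ span $W^*$. Linear algebra then gives $X^*$, which proves property 3.

If $v$ is false, then $W^*\cap U(v)^\perp$ is a proper graded subspace of $W^*$, because $W^{*\perp}=W^*$. So (S.7) also shows that a false vertex has fewer than $\nu^3$ neighbors in $Q$.

**Step 2: a few false views span more than half of the space.** We claim that any $\nu^3$ kept false views include at most $\ell/10$ whose span has dimension greater than $N$.

Start with $Z=U(v)$ for one of them. While $\Delta=N-\dim Z\ge0$, we have $Z\ne W^*$, since $Z$ contains a false view. By (S.7), one of the given views is not near $Z$, and we add it. This lowers $\Delta$ by at least $\lfloor\theta\Delta\rfloor+1$. Hence $\Delta$ becomes negative after at most

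$$
\theta^{-1}\ln N+4=O(\nu^{0.6-1/3}\log\nu)\le\ell/10
$$

views have been used.

**Step 3: false views form no small dense subgraph.** Suppose that a set $S$ of $m\le s^2$ kept false views has minimum degree at least $4\nu^4$. In a uniformly random ordering of $S$, a given vertex has fewer than $\nu^3$ earlier neighbors with probability at most $1/(4\nu)\le1/(4N)$. Fix an ordering with at most $m/(4N)$ such exceptional vertices.

By Step 2, every other vertex $v$ satisfies $U(v)\subseteq Z^\perp$, where $Z$ is spanned by at most $\ell/10$ earlier views and $\dim Z^\perp\le N-1$.

We count the sequences of distinct views with this structure before sampling. There are at most $2^m$ choices of exceptional positions, and (S.5) bounds the number of choices at each of them. At any other position, there are at most $m^{\ell/10}\le q^{\ell/10}$ choices of $Z$. Lemma S.2.3 then leaves at most $Mq^{-2\ell}$ choices of the view. At least $3m/4$ positions are of this second kind, so the expected number of sequences kept is at most

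$$
2^m(s/2)^m\,q^{3\ell m/4}\,q^{-1.9\ell\cdot3m/4}\le(sq^{-\ell/2})^m .
$$

The sum over $m\ge1$ is $o(1)$. Thus, with probability $1-o(1)$, no such $S$ exists.

Finally, let $S\not\subseteq Q$ have size at most $s^2$. Some vertex of $S\setminus Q$ has fewer than $4\nu^4$ neighbors in $S\setminus Q$, and fewer than $\nu^3$ in $Q$. This proves property 2. ■

### S.2.3 Proof of Theorem 3.6 and Corollary 3.8

We treat every fixed order $p\ge2$. The theorem is the case $p=3$.

**Step 1: the tensor.** Let $H,Q$ satisfy Theorem 3.7, and put $D=\nu^5$. Add isolated vertices if necessary, so that $H$ has $d\ge s$ vertices. Let an entry of $\widehat{\mathcal T}$ equal $2^ps^{-p/2}$ if every two of its indices are equal or adjacent, and $0$ otherwise. Its restriction to $Q^p$ is $w\,\mathbf a^{\circ p}$, where

$$
\mathbf a=|Q|^{-1/2}\mathbf 1_Q,\qquad w=2^p(|Q|/s)^{p/2}\in[1,2^p].
$$

Let $\mathcal E$ be the remainder. Take $\mathbf x_1,\dots,\mathbf x_p\in\mathbb S(s)$, and let $S$ be the union of their supports, so $|S|\le ps\le s^2$. Order $S$ by repeatedly removing a vertex given by property 2, and put $S\cap Q$ last. For $v\in S\setminus Q$, let $S_v$ consist of $v$ and its later neighbors. Then $|S_v|\le D$.

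For each nonzero entry of $\mathcal E$ on $S^p$, the earliest index $v$ lies outside $Q$, and all the indices lie in $S_v$. A unit vector has $\ell_1$ norm at most $\sqrt D$ on $S_v$, and $\|\mathbf x_i\|_1\le\sqrt s$. Summing over $v$ and its position gives

$$
\eta(\mathcal E,s)\le2^ps^{-p/2}\cdot p\sqrt s\,D^{(p-1)/2}=p2^p(D/s)^{(p-1)/2}. \tag{S.8}
$$

**Step 2: decoding.** Suppose that a unit vector $\widehat{\mathbf a}$ has $|\langle\widehat{\mathbf a},\mathbf a\rangle|\ge s^{-1/4}$. The set $S=\{v:|\widehat a_v|\ge1/s\}$ has size at most $s^2$, and the other coordinates contribute at most $s^{-1/2}$ to the inner product. By Cauchy–Schwarz,

$$
|S\cap Q|\ge|Q|(s^{-1/4}-s^{-1/2})^2\ge\sqrt s/16>D .
$$

Repeatedly delete from $S$ any vertex with fewer than $D$ remaining neighbors. No vertex of $Q$ is ever deleted, and property 2 removes all the others. Property 3 now gives the clique of $G$.

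**Step 3: the clique algorithm.** Suppose that a polynomial-time algorithm tolerates the right side of (S.8). Given a $k$-partite graph, apply Lemma S.4.2 and then Theorem 3.7. Run the algorithm, cut off at its polynomial time bound, on the tensor of every listed graph. Attempt to decode each output, and accept only if the result is a $k$-clique of the input.

After $O((8\nu+8)^k)$ repetitions, this finds a clique with probability at least $2/3$ whenever one exists. The total time is $2^{O(\Lambda)}$.

**Step 4: parameters.** For part (a), assume $\epsilon<1$. Add universal vertices to make $k$ a cube that is at least $8$. Take $k$ copies of the vertex set to make the graph $k$-partite, so that $\nu=O(\log n)$. Let $s$ be the least power of $4$ exceeding $\nu^{11p/\epsilon}$.

Once $\nu$ exceeds a computable function of $k$, Theorem 3.7 applies and (S.8) is at most $s^{-(p-1)/2+\epsilon}$. Moreover, $\Lambda=O(k^{2/3}\log n)$, with a constant independent of $k$. Smaller inputs are solved by exhaustive search. This proves (a).

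For part (b), take a formula with $m$ clauses. Let $z$ be the least positive integer with $z^{606}\ge4m$, and set

$$
k=z^6,\qquad \nu=z^{600},\qquad s=4^z .
$$

Divide the clauses into $k$ groups of size at most $\nu/4+1$. A vertex of a part is a noncontradictory choice of one literal from each clause of its group. Join vertices of different parts when their choices are consistent. This graph has at most $2^\nu$ vertices, and it has a $k$-clique exactly when the formula is satisfiable.

For large $m$, Theorem 3.7 applies with $\Lambda=O(z^{605})=O(m^{605/606})$. When $p=3$, the bound (S.8) is $24z^{3000}/s\le(\log_2s)^{3000}/s$. This proves (b). For general $p$, the bound is $s^{-(p-1)/2+o(1)}$, which completes the lower bound in Corollary 3.8.

For the algorithm in Corollary 3.8, note that each fiber has the form $\alpha\mathbf a+\mathbf e$, where $\mathbf e$ has norm at most $\eta=\eta(\mathcal E,s)$ on any $s$ coordinates. Some fiber has $|\alpha|\ge s^{-(p-1)/2}$. The fiber of largest truncated norm therefore has $|\alpha|\ge s^{-(p-1)/2}-2\eta$. By (S.9) below, applying $\Pi$ to it gives a vector within $4\sqrt2\eta/|\alpha|=O(c)$ of $\mathbf a$. ■

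## S.3 Proofs of Lemmas

### S.3.1 Proof of Lemma S.1.1

At $\lambda=e=(i,i')$, we have $\phi(\lambda)=\xi_i$ and $\phi'(\lambda)=\xi_{i'}$. Hence $V$ divides $\Phi_2$ exactly when every $\xi_i$ lies in the grid. Given this, $V$ divides $\Phi_1$ exactly when $(\xi_1,\dots,\xi_k)$ is the clique.

The map $X\mapsto\Psi_X(\lambda,\lambda^B)$ is a bijection onto the polynomials of degree below $m_1g_1$, and

$$
\deg\Phi_1\le k^2(1+2\mu h)<\nu^{1.05}\le m_1g_1 .
$$

The map $X\mapsto\Psi_X(\lambda,\gamma)$ is a bijection onto the polynomials of degree below $B$ in $\lambda$ and below $m_2g'$ in $\gamma$. The polynomial $\Phi_2$ satisfies these bounds, since $m_2g'\ge\mu$.

So exactly one assignment makes both equations (S.1) polynomial identities. For any other assignment, one equation fails as an identity, and it has total degree at most $\nu^2$. By the Schwartz–Zippel lemma, it holds on at most a fraction $\nu^2/P\le s^{-2}$ of $\mathbb F_P^2$. ■

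### S.3.2 Proof of Lemma S.2.1

Let $\mathbf a\in\mathbb S(s)$ and $\alpha\ne0$. Suppose that $\mathbf y-\alpha\mathbf a$ has norm at most $\Delta$ on any $2s$ coordinates. Restrict $\mathbf y$ to the union of the support of $\mathbf a$ and the $s$ largest coordinates of $\mathbf y$. The truncation of $\mathbf y$ is a best $s$-sparse approximation to this restriction, so it lies within $2\Delta$ of $\alpha\mathbf a$. Therefore

$$
\operatorname{dist}(\Pi\mathbf y,\mathbf a)\le4\Delta/|\alpha|. \tag{S.9}
$$

Adjust signs so that $\|\mathbf v-\mathbf b_j\|,\|\mathbf z-\mathbf c_j\|\le\epsilon$. Write $\mathcal T(\cdot,\mathbf v,\mathbf z)=\alpha\mathbf a_j+\mathbf r$, where $\alpha=w_j\langle\mathbf b_j,\mathbf v\rangle\langle\mathbf c_j,\mathbf z\rangle\ge1/2$. Expanding $\mathbf v,\mathbf z$ around $\mathbf b_j,\mathbf c_j$ gives

$$
\|\mathbf r\|\le\kappa^2\big\|(\langle\mathbf b_i,\mathbf v\rangle\langle\mathbf c_i,\mathbf z\rangle)_{i\ne j}\big\|\le\kappa^2\big(\min\{\sqrt K\zeta^2,\kappa\zeta\}+2\kappa\zeta\epsilon+\kappa\epsilon^2\big).
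$$

Apply (S.9) with $\Delta=\|\mathbf r\|+\sqrt2\,\eta(\mathcal E,s)$. If $\zeta\le1/(64\kappa^3)$, the terms involving $\epsilon$ contribute at most $\epsilon/2$. This proves the first claim. The second follows from

$$
\widehat{\mathcal T}(\mathbf u,\mathbf v,\mathbf z)=\alpha\langle\mathbf a_j,\mathbf u\rangle+\langle\mathbf r,\mathbf u\rangle+\mathcal E(\mathbf u,\mathbf v,\mathbf z).\qquad■
$$

### S.3.3 Proof of Lemma S.2.2

The tensor $\mathcal T$ is strictly feasible in Step 1 of Algorithm 1, and any feasible $\mathcal X$ has $\|\mathcal X-\mathcal T\|_{(t)}\le3ct/s$.

Fix $j$ and a small constant $\tau>0$. Write $\mathbf g=\gamma\mathbf a_j+\mathbf g'$ with $\mathbf g'\perp\mathbf a_j$, so that $\gamma$ and $\mathbf g'$ are independent. By Jensen's inequality and Lemma S.4.1,

$$
\mathbb E\|\mathcal X(\mathbf g',\cdot,\cdot)\|\le\mathbb E\|\mathcal X(\mathbf g,\cdot,\cdot)\|\le\sigma:=2\kappa^3\sqrt{2\ln(2d)} .
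$$

By Markov's inequality and the Gaussian tail lower bound, the events $\|\mathcal X(\mathbf g',\cdot,\cdot)\|\le2\sigma$ and $\gamma\ge2\sigma/\tau$ hold together with probability at least $d^{-C'}$. Here $C'$ depends only on $\kappa$ and $\tau$. On this event, (2.3) and (S.6) give, for all $\mathbf Y\in\mathcal Y$,

$$
\big|\gamma^{-1}\langle\mathcal X(\mathbf g,\cdot,\cdot),\mathbf Y\rangle-w_j\mathbf b_j^\top\mathbf Y\mathbf c_j\big|\le\tau+27c+\kappa^3\zeta\le2\tau .
$$

Since $\mathbf b_j\mathbf c_j^\top\in\mathcal Y$ and $1/\gamma\le\tau$, the computed solution satisfies $\mathbf b_j^\top\mathbf Y\mathbf c_j\ge1-5\tau$. Since $\|\mathbf Y\|_F\le1$, it follows that $\|\mathbf Y-\mathbf b_j\mathbf c_j^\top\|_F^2\le10\tau$.

The leading singular vectors of $\mathbf Y$ are thus within $O(\sqrt\tau)$ of $\mathbf b_j,\mathbf c_j$. By (S.9) and Lemma S.2.1, the listed triple is within $O(\sqrt\tau+c)\le\epsilon_1$ of component $j$. Independent repetition and a union bound over the $K\le\kappa^2d$ components finish the proof. ■

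### S.3.4 Proof of Lemma S.2.3

The first three stages concern a subspace $Z_j$ of one block. Let $\rho\le2N_j$ be the larger of the ranks of $\beta$ and $\beta'$ on $Z_j$.

**Stage 1: replies and probes.** We claim that $Z_j$ contains at most $q^{2\rho}$ replies to a given query, and at most $q^{2\rho}$ probes with a given label.

The common left kernel of the two forms on $Z_j$ has codimension at most $2\rho$. It suffices to show that each of its cosets contains at most one such vector. The difference of two of them has the form $z=(2y,x,0,y)$, with $y=0$ in the case of replies. If $z$ lies in the kernel, then (S.4) gives $\beta(z,z)=2\|y\|^2=0$ over $\mathbb Z$. So $y=0$, and then $\beta'(z,z)=\|x\|^2=0$. Thus $z=0$.

In $W(X_j^*)$ we have $\rho=0$. Every query $p$ has the reply $(p,X_j^*p,0,0)$. Every label $(b,a_0)$ has the probe given by

$$
y=X_j^{*\top}b,\qquad a=2y+a_0,\qquad x=X_j^*a .
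$$

These vectors are small because $m_j,g_j<P$. Every test accepts these replies, and every choice of the $2\ell$ remaining vectors in $W(X_j^*)$ is allowed. Hence there are exactly $P^22^{rN}q^{2\ell N}=M$ true views.

**Stage 2: subspaces with $\rho\ge1$.** Choose $z_1,\dots,z_\ell,z'_1,\dots,z'_\ell$ uniformly from $Z_j$, and consider a form of rank $\rho$. Through it, the $z_i$ define independent uniform elements of a $\rho$-dimensional space of functionals on $Z_j$.

These functionals span a space of dimension $i$ with probability at most $\binom\ell iq^{-(\ell-i)(\rho-i)}$. In that case, they annihilate all of $z'_1,\dots,z'_\ell$ with probability $q^{-\ell i}$. Considering $i\le\ell/2$ and $i>\ell/2$ separately shows that

$$
(\ell-i)(\rho-i)+\ell i=\rho(\ell-i)+i^2\ge\ell\min\{\rho,\ell\}/4 .
$$

The fraction of allowed choices is therefore at most

$$
2^\ell q^{-\ell\min\{\rho,\ell\}/4}\le q^{-\ell\min\{\rho,\ell\}/5}\le q^{-3\rho r_j}, \tag{S.10}
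$$

where the last inequality uses (S.2) and $\rho\le2N_j$.

**Stage 3: subspaces with $\rho=0$.** Suppose that $\rho=0$ and that $Z_j$ contains more than $2^{N_j-1}$ probes. We show that $Z_j=W(X)$ for an integer matrix $X$ with $X^\top X=\Gamma_j$.

By Stage 1, the probes have distinct labels. A set containing more than half of the cube contains an edge in each direction. Taking differences of probes, we find in $Z_j$ the vectors

$$
f_i=(2y_i,x_i,e_i,y_i)\quad(i\in[m_j]),\qquad f'_l=(e_l+2y'_l,x'_l,0,y'_l)\quad(l\in[g_j]),
$$

where $e_i,e_l$ are standard basis vectors. Let $X$ be the integer matrix with rows $y_i^\top$.

For $z=(a,x,b,y)\in Z_j$, the equations $\beta(f_i,z)=0$ say that $x=Xa$. By (S.4), this holds over $\mathbb Z$ when $z$ is a reply or one of the $f'_l$.

Next, $\beta(f'_l,f'_{l'})=0$ says that $y'_l$ is orthogonal over $\mathbb Z$ to every $e_{l'}+2y'_{l'}$. These $g_j$ vectors have odd determinant, so $y'_l=0$. Hence $f'_l=(e_l,Xe_l,0,0)$.

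The equations $\beta(z,f'_l)=0$ now give $y=X^\top b$ for all $z\in Z_j$, so $Z_j\subseteq W(X)$. Equality holds because the $N_j$ vectors $f_i,f'_l$ are independent. Finally, $\beta'(f'_l,f'_{l'})=0$ gives $X^\top X=\Gamma_j$ over $\mathbb Z$.

**Stage 4: combining the blocks.** Let $Z=\bigoplus_jZ_j$ and fix a test. The number of ways to choose the vectors of block $j$ inside $Z_j$ is at most $2^{rN_j}q^{2\ell\dim Z_j}$ times the following factor:

- $q^{2\rho r_j}q^{-3\rho r_j}\le s^{-2}$ if $\rho\ge1$, by Stage 1 and (S.10);
- $2^{-r}=s^{-2}$ if $\rho=0$ and $Z_j$ contains at most $2^{N_j-1}$ probes;
- $1$ otherwise.

If some block is of the first or second kind, multiplying over the blocks and summing over the $P^2$ tests proves the lemma.

Otherwise, Stage 3 gives $Z_j=W(X_j)$ for every $j$, and each reply in $Z_j$ equals $(p,X_jp,0,0)$ over $\mathbb Z$. Only tests passed by the assignment $(X_j\bmod P)_j$ contribute. Lemma S.1.1 then proves the bound, unless $X_j\equiv X_j^*\pmod P$ for all $j$.

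In that last case, $\|X_j\|_F^2=\operatorname{tr}\Gamma_j=\|X_j^*\|_F^2$. Each entry of $X_j^*$ is the unique integer of least absolute value in its residue class. Therefore $X_j=X_j^*$ for all $j$, and $Z=W^*$. ■

## S.4 Auxiliary Lemmas

**Lemma S.4.1.** (Tropp, 2015, Theorem 4.1.1) Let $\mathbf X_i$ be $d\times d$ matrices with $\|\sum_i\mathbf X_i\mathbf X_i^\top\|\le v$ and $\|\sum_i\mathbf X_i^\top\mathbf X_i\|\le v$. If the $g_i$ are independent standard normal variables, then $\mathbb E\|\sum_ig_i\mathbf X_i\|\le\sqrt{2v\ln(2d)}$.

For the slices of a tensor, the two norms in the hypothesis are the squared norms of two unfoldings.

**Lemma S.4.2.** (Isolation) Suppose that a $k$-partite graph with at most $2^\nu$ vertices has a $k$-clique. Independently for each part, choose $j$ uniformly from $[\nu+1]$ and keep each vertex of the part with probability $2^{-j}$. With probability at least $(8\nu+8)^{-k}$, exactly one $k$-clique remains.

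**Proof of Lemma S.4.2:** Process the parts in order. Suppose that a clique remains, and let $A$ be the set of vertices of the current part that lie in remaining cliques. With probability $1/(\nu+1)$, the chosen $j$ satisfies $1/4<|A|2^{-j}\le1/2$. Exactly one vertex of $A$ is then kept with probability at least $|A|2^{-j}(1-|A|2^{-j})\ge1/8$. If this happens for every part, a clique remains and it is unique. ■

## References

Babai, L., Fortnow, L., Levin, L. and Szegedy, M. (1991). Checking computations in polylogarithmic time. *STOC*.

Behrend, F. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci.* 32.

Braverman, M., Ko, Y. K., Rubinstein, A. and Weinstein, O. (2017). ETH hardness for densest-$k$-subgraph with perfect completeness. *SODA*.

Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D. and Trevisan, L. (2017). From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. *FOCS*.

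Chan, S. O., Papailiopoulos, D. and Rubinstein, A. (2016). On the approximability of sparse PCA. *COLT*.

Choo, D. and d'Orsi, T. (2021). The complexity of sparse tensor PCA. arXiv:2106.06308.

Feige, U., Goldwasser, S., Lovász, L., Safra, S. and Szegedy, M. (1996). Interactive proofs and the hardness of approximating cliques. *J. ACM* 43.

Laekhanukit, B., ed. (2026). A note on total FPT-inapproximability of $k$-Clique from the $k$-Clique Hypothesis. arXiv:2612.26260.

Luo, Y. and Zhang, A. R. (2022). Tensor clustering with planted structures: Statistical optimality and computational limits. *Ann. Statist.* 50.

Ma, T., Shi, J. and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.

Manurangsi, P. (2017). Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*.

Mao, X. and Yang, Y. (2020). Several approximation algorithms for sparse best rank-1 approximation to higher-order tensors. arXiv:2012.03092.

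MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J. and Lynch, J. (2026). ETH is dead, long live SH. arXiv:2611.02650.

Schramm, T. and Steurer, D. (2017). Fast and robust tensor decomposition with applications to dictionary learning. *COLT*.

Stearns, R. E. and Hunt, H. B. (1990). Power indices and easier hard problems. *Math. Systems Theory* 23.

Sun, W. W., Lu, J., Liu, H. and Cheng, G. (2017). Provable sparse tensor decomposition. *J. R. Stat. Soc. B* 79. Theorem numbers refer to arXiv:1502.01425.

Tang, R., Han, Y. and Zhang, A. R. (2026). From reverse detection–estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.
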